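# Masking Symmetric Graph Attention with Bounded Scores Takes $N^2/(\log N)^{\Theta(\epsilon)}$ Edges in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention is often accelerated by deleting edges and running the softmax on those that remain. FastGAT does this with $O(N\log N/\epsilon^2)$ edges on $N$ nodes, and justifies the step by a spectral norm bound on the change in the attention matrix. We determine how many undirected edges any such deletion rule must keep to meet a bound of this kind, even if the rule knows the attention scores. For symmetric scores in an interval of length $B$, error $\epsilon\le 1/150$ and large $N$, the worst-case answer is, up to constant factors,

$$N^2\Big(2+\frac{\log N}{1+B}\Big)^{-\Theta(\epsilon)}.$$

For bounded scores, including uniform attention, a power of $\log N$ can therefore always be saved, and on some graphs no more than that. Once $B$ is of order $\log N$, some graphs need $\Omega(N^2)$ edges. The lower bound holds for the original GAT scoring function. The upper bound comes from a sampling algorithm that sweeps through the nodes in order of degree.

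## 1 Introduction

Attention based graph neural networks (GNNs) update each node with a learned average of its neighbors. In the graph attention network (GAT) of Veličković et al. (2018), one head assigns to adjacent nodes $i,j$ the score

$$e_{ij}=\mathrm{LeakyReLU}\big(a^\top[Wh_i\,\|\,Wh_j]\big).$$

It then computes

$$\widehat H=\sigma(PF),\qquad P_{ij}=\frac{\exp(e_{ij})}{\sum_{l\in\mathcal N_i}\exp(e_{il})}. \tag{1}$$

Here $F$ is the matrix with rows $Wh_i$, the neighborhood $\mathcal N_i$ includes $i$, and $\sigma$ is ReLU or ELU. Every head pays for every edge, which is expensive on dense graphs.

Srinivasa et al. (2020) proposed FastGAT to reduce this cost. Their Algorithm 1 calls an edge sampling function and evaluates attention on the edges it returns. They sample $O(N\log N/\epsilon^2)$ edges by effective resistance. Their Theorem 2 states that a spectral sparsifier of the attention-weighted graph gives

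$$\|\sigma(PF)-\sigma(P'F)\|_F\le O(\epsilon)\,\|F\|_F, \tag{2}$$

where $P'$ is the sparse attention matrix and the scores are assumed symmetric.

A spectral sparsifier reweights its edges, however, and the attention step of FastGAT uses only which edges survive. The softmax compensates when all edges at a node are thinned at the same rate. Since each edge has two ends, these requirements are linked across the graph. We ask how few edges the best possible sampling function can keep while satisfying (2).

Write $\Lambda=2+(\log N)/(1+B)$, where $B$ is the range of the scores. Our contributions are the following.

- For $\epsilon\le1/150$ and large $N$, we construct a graph and a symmetric GAT head for which spectral norm error $\epsilon$ requires $\Omega(N^2\Lambda^{-C\epsilon})$ edges. The bound is $N^{2-o(1)}$ even for uniform attention.
- We give an algorithm that keeps $O(N^2\Lambda^{-c\epsilon})$ edges for every graph and every symmetric head. Hence, for $\epsilon\le1/150$, a worst-case budget of $o(N^2)$ edges is possible exactly when $\epsilon\log\Lambda\to\infty$.
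- We show that, in the same range of $\epsilon$, $N^{2-o(1)}$ edges remain necessary if kept edges may be reweighted symmetrically by factors between $1$ and $N^{o(1)}$.

## 2 Related work

**Spectral sparsification** approximates a Laplacian with $O(N\log N/\epsilon^2)$ reweighted edges (Spielman & Srivastava, 2011), or with $O(N/\epsilon^2)$ (Batson et al., 2012). Unweighted versions were studied by Anderson et al. (2014) and Bansal et al. (2019). The latter obtain $O_\epsilon(N)$ edges with one common weight, and their additive error involves the average degree. This controls the random walk matrix of a regular graph. It gives no such control at nodes whose degree is far below average.

**Entrywise matrix sparsification** is the closest source of bounds for our error measure. The method of Arora et al. (2006) approximates any row-stochastic matrix within $\epsilon$ by a real matrix with $O(N^{3/2}/\epsilon)$ nonzero entries. Braverman et al. (2021) give further upper and lower bounds for this problem. Thus an argument that only counts nonzero entries cannot pass $N^{3/2}$ at constant error. Our lower bound passes it by using the two-ended nature of edges together with the softmax normalization.

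**Sparsification for GNNs** frequently uses deletion alone (Rong et al., 2020; Zheng et al., 2020), often with little loss in accuracy (Song et al., 2026). Krishnagopal (2026) proves stability of representations under spectral sparsification. Das et al. (2026) bound the Laplacian distortion of an unweighted subgraph by its dilation and congestion. We know of no earlier near-quadratic lower bound for (2), and of no earlier $o(N^2)$ upper bound by deletion alone that holds on all graphs.

## 3 Edge masks: sparsifying attention without reweighting

### 3.1 The masking problem

Let $G$ be a simple undirected graph on $N$ nodes, with a loop added at each node. A *symmetric head of range $B$* assigns scores $e_{ij}=e_{ji}\in[0,B]$ to the edges and loops. Any interval of length $B$ is equivalent, since shifting all scores leaves $P$ unchanged. Put $\Gamma_{ij}=\exp(e_{ij})$ on edges and loops, and $\Gamma_{ij}=0$ elsewhere. Then

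$$d_i=\sum_j\Gamma_{ij},\qquad P_{ij}=\Gamma_{ij}/d_i.$$

The case $B=0$ is uniform attention, or mean aggregation. Throughout, $\|\cdot\|$ is the spectral norm, $\log$ is the natural logarithm, and $c,C,N_0$ are positive absolute constants.

**Definition 1 (Mask).** A mask is a subset of the edges. Let $\Gamma'$ agree with $\Gamma$ on the mask and on the loops, and vanish elsewhere. Put $d'_i=\sum_j\Gamma'_{ij}$ and $P'_{ij}=\Gamma'_{ij}/d'_i$. The mask is an *$\epsilon$-mask* if $\|P-P'\|\le\epsilon$.

Like the layer-wise sparsifier of Srinivasa et al., a mask may depend on the graph and the scores, and must then work for all features with those scores. Proposition 1 in the appendix relates Definition 1 to (2).

**Goal:** Determine $q(N,B,\epsilon)$, the least $q$ such that every symmetric head of range $B$ on every $N$-node graph has an $\epsilon$-mask with at most $q$ edges.

**Idea:** Keep all edges at nodes of small degree, and lower the sampling rate as degrees grow. The symmetric matrix

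$$S_{ij}=\Gamma_{ij}/\sqrt{d_id_j}=P_{ij}\sqrt{d_i/d_j}$$

is similar to $P$ and so has norm $1$. The entry $P_{ij}$ therefore tolerates a relative error of order $\epsilon\sqrt{d_i/d_j}$. The tolerance is smaller at the endpoint of lower degree, so that endpoint chooses the rate of the edge.

### 3.2 Sampling edges using degree cutoffs

Number the nodes so that $d_1\le\dots\le d_N$. Functions on edges and loops are treated as symmetric matrices that vanish elsewhere.

> **Algorithm 1: Cutoff$(\theta)$**
>
> For $i=1,\dots,N$, define $h_{ij}=h_{ji}$ for all $j\in\mathcal N_i$ with $j\ge i$:
>
> 1. If $d_i\le\theta N$, set $h_{ij}=1$.
> 2. Otherwise, find $x\in[0,1]$ with
> $$x=\sum_{j<i}P_{ij}h_{ij}+\sum_{j\ge i}P_{ij}\Big(x-2\sqrt{d_i/d_j}\Big)_+,$$
> and set $h_{ij}=\big(x-2\sqrt{d_i/d_j}\big)_+$.
>
> Return $h$.

The equation has a solution because its right side maps $[0,1]$ continuously into itself. We combine cutoffs at many scales, as in the logarithmic cutoff trick from analysis.

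> **Algorithm 2: Sampling a mask**
>
> 1. Set $T=\lfloor\log_8(\log N/(4+4B))\rfloor$, $\eta=\epsilon/6$ and $\nu=1/(1+\eta)$.
> 2. If $T<1$, $\epsilon\log\Lambda<1$ or $N<N_0$, return all edges.
> 3. Set $\theta_0=N^{-1/4}$ and $\theta_{t+1}=\theta_t^{1/8}$. For $t<T$, let $h^t=\mathrm{Cutoff}(\theta_t)$.
> 4. Keep each edge $ij$ independently with probability
> $$p_{ij}=\nu^T+\sum_{t=0}^{T-1}(\nu^t-\nu^{t+1})\,h^t_{ij}.$$

**Complexity.** The algorithm makes $O(\log\log N)$ sweeps. Each sweep solves one piecewise linear equation in one variable per node.

## 4 Theoretical analysis of edge masks

Our first result applies to every sampling function, whatever its running time. All proofs are in the appendix.

**Theorem 1.** *For every $N\ge N_0$ and $B\ge0$ there are an $N$-node graph and a symmetric GAT head of range $B$ such that, for all $0<\epsilon\le1/150$, every $\epsilon$-mask has at least $cN^2\Lambda^{-C\epsilon}$ edges.*

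The graph is a chain of layers, and its first edges cannot be deleted. Suppose a large layer attends to a much smaller one. Errors from many rows then accumulate in few columns, so even a tiny attention probability must be reproduced accurately. This ties the sampling rate of a block of density $\delta$ to that of a block of density about $\delta^{7/8}$. Each such jump lets the rate fall by only a factor $1-O(\epsilon)$. After $O(\log\Lambda)$ jumps, the remaining gap to constant density is closed by the scores and by a short chain of doubling layers.

The next result shows that a saving of this form is available on every graph.

**Theorem 2.** *For every $N$-node graph with $N\ge2$, every symmetric head of range $B$ and every $0<\epsilon\le1$, Algorithm 2 returns, with probability at least $1/3$, an $\epsilon$-mask with at most $CN^2\Lambda^{-c\epsilon}$ edges.*

Together, the theorems give

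$$cN^2\Lambda^{-C\epsilon}\le q(N,B,\epsilon)\le CN^2\Lambda^{-c\epsilon}\qquad(N\ge N_0,\ 0<\epsilon\le1/150).$$

In particular, $\Omega(N^2)$ edges are needed if $B=\Omega(\log N)$ or if $\epsilon=O(1/\log\log N)$.

The lower bound also survives moderate reweighting.

**Theorem 3.** *Let $N\ge N_0$, $B\ge0$ and $1\le\rho\le N^{1/100}$. Allow each kept edge and each loop to have any symmetric weight $\Gamma'_{ij}\in[\Gamma_{ij},\rho\Gamma_{ij}]$. There are an $N$-node graph and a symmetric GAT head of range $B$ such that, for all $0<\epsilon\le1/150$, achieving $\|P-P'\|\le\epsilon$ requires at least $cN^2\rho^{-1}(\rho\Lambda)^{-C\epsilon}$ edges.*

**Unrestricted weights.** A standard rank argument shows that (2) cannot hold on all graphs with nearly linearly many edges, even with arbitrary weights. Take uniform attention on $K_{y^2,y}$ with $y\ge3$. One block of $P$ has $y^3$ entries equal to $1/(y+1)$. If half of them become zero, the error in this block has rank at most $y$ and Frobenius norm at least $\sqrt{y^3/2}/(y+1)$. Its spectral norm is then at least $1/2$. So Theorem 2 of Srinivasa et al. needs an additional hypothesis. This argument gives only $\Omega(N^{3/2})$ edges.

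## 5 Conclusion

For symmetric attention with bounded scores and small constant error, deleting edges saves a power of $\log N$ in the worst case, with exponent proportional to the error. The constant in that exponent remains open, as do large errors and the upper bound for asymmetric scores. The results are asymptotic, and they concern undirected masks that work for all features with the given scores. They do not conflict with the good accuracy observed on benchmarks, but they show that a guarantee like (2) for nearly linear masks must restrict the graph or the features.

---

# Supplementary material

## A Proofs

### A.1 Feature error and spectral norm error

**Proposition 1.** *Let $\sigma$ be ReLU or ELU. If $\|P-P'\|\le\epsilon$, then $\|\sigma(PF)-\sigma(P'F)\|_F\le\epsilon\|F\|_F$ for all $F$. Conversely, let $e_{ij}=s_i+s_j$ with $s\ge0$. If this inequality holds for all $(F,a)$ that produce these GAT scores, then $\|P-P'\|\le\sqrt2\,\epsilon$.*

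**Proof.** The first claim holds because $\sigma$ is $1$-Lipschitz. For the converse, take a vector $x\ge0$ and a number $\xi>0$, and set

$$F=[\xi s,\ x],\qquad a=(1/\xi,0,1/\xi,0).$$

The scores are $\mathrm{LeakyReLU}(s_i+s_j)=s_i+s_j$. Both $PF$ and $P'F$ are nonnegative, so $\sigma$ fixes them. Letting $\xi\to0$ gives $\|(P-P')x\|\le\epsilon\|x\|$. For general $x$, write $x=x_+-x_-$ and use $\|x_+\|+\|x_-\|\le\sqrt2\|x\|$. ∎

The heads constructed below have scores of this form.

### A.2 The hard graph

Theorem 1 is the case $\rho=1$ of Theorem 3, so we prove the latter. We first record a bipartite expander, obtained by the argument of Alon & Roichman (1994).

**Lemma 1.** *Let $D\le y\le n$ be powers of two with $y\ge2$. There is a biregular bipartite graph on $X\cup Y$, with $|X|=n$, $|Y|=y$ and degree $D$ on $X$, with the following property. For $J\subset Y$ of size $y/2$, let $\phi_i$ be the fraction of the neighbors of $i\in X$ that lie in $J$. Then*

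$$\frac1n\sum_{i\in X}|2\phi_i-1|\le\lambda:=\sqrt{2\log(2y)/D}.$$

**Proof.** Identify $Y$ with $\mathbb F_2^{\log_2y}$ and choose a uniformly random $D$-element subset $A$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) applies to the average of a nontrivial character over $A$. This average exceeds $\lambda$ in absolute value with probability at most $2e^{-D\lambda^2/2}=1/y$. Some $A$ therefore works for all $y-1$ nontrivial characters.

Let $X=Y\times[n/y]$, and join $(v,l)$ to $v+A$. Averaging over translates by $A$ has norm at most $\lambda$ on functions of mean zero. Apply this to $2\cdot\mathbf 1_J-1$ and use Cauchy–Schwarz. ∎

**Parameters.** Set

$$L=1+\lceil8\log(3\Lambda)\rceil,\qquad K=4\big(L+1+\lceil\log_2\rho\rceil\big),\qquad\zeta=2^{-L-1}.$$

Let $n=4^{k_0}$ be the largest power of four with $6(L+1)n\le N$, and let $b=\min\{\lfloor B/2\rfloor,\lfloor k_0/4\rfloor\}$. Since $L=O(\log\log N)$ and $\rho\le N^{1/100}$, we have $9\le K\le k_0/4$ for $N\ge N_0$. Define

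$$k_{t+1}=\max\{\lceil7k_t/8\rceil,\ K+b\}\quad(0\le t\le L-2),\qquad k_L=K.$$

This sequence is nonincreasing, and $k_1=\lceil7k_0/8\rceil$.

We claim that $k_{L-1}=K+b$. Induction gives $k_t\le\max\{(7/8)^tk_0+8,\ K+b\}$. Either value of $b$ satisfies $k_0\le3\Lambda(1+b)$, and $(7/8)^{L-1}\le1/(3\Lambda)$. The claim follows because $K\ge9$.

Put $r_t=2^{k_t}$ and $y_t=n/r_t$. Let $\omega_t=2^b$ for $t<L$, let $\omega_L=1$, and write $\mu_t=\omega_ty_t$. The claim gives $\mu_L=\mu_{L-1}$. Hence

$$1\le\mu_{t+1}/\mu_t\le r_t^{1/8}\quad(t<L),\qquad\rho\,r_t^{-1/4}\le\zeta\quad(t\le L). \tag{3}$$

**Layers.** The graph is the chain

$$X_0,U_0,V_0,\ X_1,U_1,V_1,\ \dots,\ X_L,U_L,V_L,\ Z_1,\dots,Z_R,$$

with $|X_t|=n$, $|U_t|=|V_t|=y_t$ and $|Z_l|=2^ly_L$. Here $R\ge1$ is the largest integer with $|Z_R|\le N/4$. Thus $|Z_R|>N/8$ and $2^R\le6(L+1)2^K$. The chain has at most $N$ nodes, and we pad it with isolated nodes.

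**Edges.** Only consecutive layers are joined.

- The pairs $(U_t,V_t)$, $(V_L,Z_1)$ and $(Z_l,Z_{l+1})$ are joined completely. We call these *complete pairs*.
- The pair $(X_t,U_t)$ is joined by Lemma 1 with $D=y_t^2/n$. Each node of $U_t$ then has $y_t$ neighbors in $X_t$.
- The pair $(X_{t+1},V_t)$ is joined by Lemma 1 with $D=y_t^2\omega_t/(n\omega_{t+1})$. Each node of $V_t$ then has $y_t\omega_t/\omega_{t+1}$ neighbors in $X_{t+1}$.

In both uses of Lemma 1, $D$ is a power of two in $[1,y_t]$. Each node of $X_0$ has exactly one edge. For $t\ge1$, the pair $(X_t,U_t)$ has $D\ge n^{1/8}/4$, and hence

$$\lambda\le N^{-1/20}. \tag{4}$$

**Scores.** Give the nodes of $X_t,U_t,V_t$ weight $\omega_t$, and all other nodes weight $1$. Let $s_i$ be the logarithm of the weight of $i$, and put $e_{ij}=s_i+s_j\in[0,B]$. Each node then attends to the members of its neighborhood in proportion to their weights.

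Write $P(i,J)=\sum_{j\in J}P_{ij}$, and define $P(I,j)$ and $\Gamma(I,J)$ similarly. The degree $d_i$ and the total attention paid to each adjacent layer are constant on each layer. We need three facts about these probabilities.

**(P1)** In a complete pair, every node gives attention at least $1/6$ to the other layer.

**(P2)** Nodes of $U_t$ give attention at least $1/3$ to $X_t$. For $t<L$, nodes of $V_t$ give attention at least $1/3$ to $X_{t+1}$.

**(P3)** For $i\in X_{t+1}$, we have $P(i,U_{t+1})\ge1/3$ and $P(i,V_t)\ge r_t^{-1/4}/3$.

For $U_t$, and for $V_t$ with $t<L$, each adjacent layer receives $y_t/(2y_t+1)$. For $V_L$ and $Z_1,\dots,Z_{R-1}$, the two adjacent layers have sizes in ratio at most $4$, and $Z_R$ has only one adjacent layer. This gives (P1) and (P2).

At a node of $X_{t+1}$, the neighbors in $V_t$ have total weight $\mu_t^2/(n\omega_{t+1})$. Those in $U_{t+1}$ have total weight $\mu_{t+1}^2/(n\omega_{t+1})$, which is at least the node's own weight. Now (P3) follows from (3).

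### A.3 Sampling rates propagate along the chain

Fix $\Gamma'$ as in Theorem 3, with $\|P-P'\|\le\epsilon$. We may assume $\epsilon\ge1/\log N$. Indeed, a smaller $\epsilon$ can be replaced by $1/\log N$, and $(\rho\Lambda)^{C/\log N}=O(1)$. By (4), for $N\ge N_0$ the pairs $(X_t,U_t)$ with $t\ge1$ then satisfy

$$\rho\lambda\le\epsilon\zeta. \tag{5}$$

Define the *rate* of node $i$ as $u_i=d'_i/d_i\in(0,\rho]$. For a layer $U$, let $\pi(U)$ be its $(|U|/2)$-th largest rate. The layer splits into an upper half with rates at least $\pi(U)$ and a lower half with rates at most $\pi(U)$.

Let $\mathbb E_J$ denote the uniform average over a node set $J$. Apply $P'-P$ and its transpose to $\mathbf 1_I$, and use Cauchy–Schwarz. For any node sets $I$ and $J\neq\emptyset$, this gives

$$\mathbb E_{j\in J}|P'(j,I)-P(j,I)|\le\epsilon\sqrt{|I|/|J|},\qquad\mathbb E_{j\in J}|P'(I,j)-P(I,j)|\le\epsilon\sqrt{|I|/|J|}. \tag{6}$$

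**Lemma 2.** *For a complete pair $(U,V)$,*

$$\mathbb E_{j\in V}\min\{u_j,\pi(U)\}\ge(1-36\epsilon)\pi(U),\qquad\pi(V)\ge(1-72\epsilon)\pi(U).$$

**Proof.** Let $\pi=\pi(U)$ and let $I$ be the upper half of $U$. For $j\in V$ put

$$\alpha_j=\frac{P'(I,j)}{P(I,j)},\qquad\beta_j=\frac{P'(j,I)}{P(j,I)}.$$

Since $|U|\le|V|\le2|U|$, (P1) gives $P(I,j)\ge1/24$ and $P(j,I)\ge1/12$. By (6), $\mathbb E_V|\alpha_j-1|\le24\epsilon$ and $\mathbb E_V|\beta_j-1|\le12\epsilon$.

Let $d_U$ be the common degree on $U$. Symmetry of $\Gamma'$ gives

$$u_jd_jP'(j,I)=\sum_{i\in I}u_id_UP'_{ij}\ge\pi d_UP'(I,j).$$

Symmetry of $\Gamma$ gives $d_jP(j,I)=d_UP(I,j)$. Therefore $u_j\beta_j\ge\pi\alpha_j$. If $u_j<\pi$, then

$$u_j/\pi+|\beta_j-1|\ge(u_j/\pi)\beta_j\ge1-|\alpha_j-1|.$$

Thus $\mathbb E_V(1-u_j/\pi)_+\le36\epsilon$, which is the first claim. Markov's inequality gives the second. ∎

**Lemma 3.** *If $t<L$ and $\pi(U_t)\ge\zeta$, then $\pi(U_{t+1})\ge(1-57\epsilon)\pi(U_t)$.*

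**Proof.** Write $\pi=\pi(U_t)$, $V=V_t$ and $X=X_{t+1}$. Let $J$ be the lower half of $U_{t+1}$. We compute each of the ratios

$$f=\frac{\Gamma'(V,X)}{\Gamma(V,X)},\qquad g=\frac{\Gamma'(X,J)}{\Gamma(X,J)}$$

from both of its sides.

*The ratio $f$ from $V$.* For $i\in V$, we have $P'(i,X)=1-P'(i,U_t\cup V)$, and the same holds for $P$. Put $\gamma_i=P'(i,X)/P(i,X)$. By (6) and (P2), $\mathbb E_V|\gamma_i-1|\le3\sqrt2\,\epsilon\le5\epsilon$. Lemma 2 now gives

$$f=\mathbb E_V[u_i\gamma_i]\ge\mathbb E_V\min\{u_i,\pi\}-5\epsilon\pi\ge(1-41\epsilon)\pi.$$

*The ratio $f$ from $X$.* Using $u_i\le\rho$, (6), (P3) and (3),

$$f=\mathbb E_X\Big[u_i\frac{P'(i,V)}{P(i,V)}\Big]\le\mathbb E_Xu_i+\rho\cdot3r_t^{1/4}\cdot\epsilon r_t^{-1/2}\le\mathbb E_Xu_i+3\epsilon\zeta.$$

*The ratio $g$ from $X$.* Let $\tau\ge1/3$ be the common value of $P(i,U_{t+1})$ on $X$. Biregularity gives $\Gamma(X,J)=\Gamma(X,U_{t+1})/2$. In the notation of Lemma 1, $P(i,J)=\tau\phi_i$. By (6), Lemma 1, (3) and (5),

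$$g=\frac2\tau\,\mathbb E_X[u_iP'(i,J)]\ge\mathbb E_X[2\phi_iu_i]-6\rho\epsilon r_{t+1}^{-1/2}\ge\mathbb E_Xu_i-\rho\lambda-6\epsilon\zeta\ge\mathbb E_Xu_i-7\epsilon\zeta.$$

*The ratio $g$ from $J$.* For $j\in J$, we have $P'(j,X)=1-P'(j,U_{t+1}\cup V_{t+1})$, and the same holds for $P$. The set $U_{t+1}\cup V_{t+1}$ has size $4|J|$. By (6) and (P2),

$$g=\mathbb E_J\Big[u_j\frac{P'(j,X)}{P(j,X)}\Big]\le(1+6\epsilon)\,\pi(U_{t+1}).$$

Combining the four bounds and using $\zeta\le\pi$,

$$(1+6\epsilon)\,\pi(U_{t+1})\ge(1-41\epsilon)\pi-10\epsilon\zeta\ge(1-51\epsilon)\pi.$$

The claim follows. ∎

**Proof of Theorems 1 and 3.** A node $i\in X_0$ has $P(i,U_0)=1/2$. If its edge is deleted, then $P'(i,U_0)=0$. Since $\|(P-P')\mathbf 1_{U_0}\|^2\le\epsilon^2y_0$, at most $4\epsilon^2y_0\le y_0/2$ of these edges are deleted. At least half of the nodes of $U_0$ therefore keep all their edges to $X_0$. By (P2), $\pi(U_0)\ge1/3$.

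Since $1-72\epsilon\ge1/2$, Lemma 3 gives by induction

$$\pi(U_t)\ge\tfrac13(1-72\epsilon)^t\qquad(0\le t\le L).$$

Its hypothesis holds at each step, because $\frac132^{-t}\ge\zeta$ for $t<L$. Applying Lemma 2 to the last $R+1$ complete pairs gives

$$\pi(Z_R)\ge\tfrac13(1-72\epsilon)^{L+R+1}.$$

We have $L+R+1=O(\log(\rho\Lambda))$ and $1-72\epsilon\ge e^{-144\epsilon}$. Hence $\pi(Z_R)\ge\frac13(\rho\Lambda)^{-C\epsilon}$. We also have $\pi(Z_R)\ge\frac132^{-L-R-1}\ge N^{-1/20}$ for $N\ge N_0$.

Each node of $Z_R$ has $d_i>|Z_R|/2$, and each kept edge or loop at that node has weight at most $\rho$. No edge joins two nodes of $Z_R$. Counting at its upper half, the number of kept edges is at least

$$\frac{|Z_R|}2\Big(\frac{\pi(Z_R)|Z_R|}{2\rho}-1\Big)\ge cN^2\rho^{-1}(\rho\Lambda)^{-C\epsilon}.\qquad∎$$

### A.4 Degree cutoffs preserve the attention matrix

Put $\kappa=e^B$. The nonzero entries of $\Gamma$ lie in $[1,\kappa]$, and $d_i\le\kappa N$. For a function $h$ on edges and loops, write $\bar h_i=\sum_jP_{ij}h_{ij}$.

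**Lemma 4.** *The function $h=\mathrm{Cutoff}(\theta)$ takes values in $[0,1]$ and satisfies:*

1. *$h_{ij}=1$ on every edge and loop at a node with $d_i\le\theta N$;*
2. *$P_{ij}|h_{ij}-\bar h_i|\le2S_{ij}$ for all $i,j$;*
3. *$\sum_{i,j}\Gamma_{ij}h_{ij}\le4\sqrt{\kappa\theta}\,N^2$.*

**Proof.** Call $i$ a source if $d_i\le\theta N$. The sources form an initial segment of the order, which gives (1). It also gives (2) in source rows.

At any other node, the algorithm's value $x$ equals $\bar h_i$. For a neighbor $j\ge i$, we have $|h_{ij}-x|\le2\sqrt{d_i/d_j}$ by construction. For a neighbor $j<i$, we have $|h_{ij}-x|\le1\le\sqrt{d_i/d_j}$. This proves (2).

For (3), consider the potential

$$\Phi=\sum_i\sum_{j\ge i}\frac{\Gamma_{ij}h_{ij}}{\sqrt{d_j}}.$$

At a source, the inner sum is at most $\sqrt{d_i}\le\sqrt{\theta N}$. At any other node, each neighbor $j\ge i$ satisfies $x-h_{ij}\ge2\sqrt{d_i/d_j}\,h_{ij}$. This is clear when $h_{ij}=0$, and otherwise $x-h_{ij}=2\sqrt{d_i/d_j}$. Since $\sum_j\Gamma_{ij}(x-h_{ij})=0$,

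$$2\sqrt{d_i}\sum_{j\ge i}\frac{\Gamma_{ij}h_{ij}}{\sqrt{d_j}}\le\sum_{j\ge i}\Gamma_{ij}(x-h_{ij})=\sum_{j<i}\Gamma_{ij}(h_{ij}-x)\le\sum_{j<i}\Gamma_{ij}h_{ij}.$$

Divide by $2\sqrt{d_i}$ and sum over the non-sources. By symmetry of $\Gamma$ and $h$, the right sides total at most $\Phi/2$. Therefore $\Phi\le N\sqrt{\theta N}+\Phi/2$, and

$$\sum_{i,j}\Gamma_{ij}h_{ij}\le2\sqrt{\kappa N}\,\Phi\le4\sqrt{\kappa\theta}\,N^2.\qquad∎$$

**Proof of Theorem 2.** If Algorithm 2 stops at step 2, then $\Lambda^\epsilon=O(1)$ and the claim is immediate. Otherwise $T\ge1$, so $\kappa\le N^{1/32}$. In this case we also have $\epsilon\ge1/\log N$ and $\nu^T\ge8^{-T}\ge1/\log N$.

The choice of $T$ gives $\theta_T\le e^{-(1+B)}$. Hence $\kappa\theta_{T-l}\le e^{-8^l}$ for $0\le l\le T$, and

$$\sum_{t=0}^{T-1}\nu^{t+1-T}\kappa\theta_{t+1}\le\sum_{l\ge0}2^le^{-8^l}<\frac12. \tag{7}$$

Define $p$ on loops by the same formula as on edges. Then $\nu^T\le p_{ij}\le1$ on edges and loops. Note that $\nu^t-\nu^{t+1}=\eta\nu^{t+1}$.

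**Size.** We have $\sqrt{\kappa\theta_t}\le\kappa\theta_{t+1}$, and $\Gamma_{ij}\ge1$ on edges and loops. Lemma 4(3) and (7) give

$$\sum_{i,j}p_{ij}\le\nu^TN^2+4\eta N^2\sum_{t<T}\nu^{t+1}\kappa\theta_{t+1}\le2\nu^TN^2.$$

By Markov's inequality, the mask has at most $2\nu^TN^2$ edges with probability at least $1/2$. Since $T\ge\log_8\Lambda-O(1)$, this is at most $CN^2\Lambda^{-c\epsilon}$.

**Bias.** Let $Q_{ij}=P_{ij}p_{ij}/\bar p_i$, the attention matrix of the weights $\Gamma_{ij}p_{ij}$. Then

$$Q_{ij}-P_{ij}=\sum_{t=0}^{T-1}\frac{\eta\nu^{t+1}}{\bar p_i}\,P_{ij}\big(h^t_{ij}-\bar h^t_i\big).$$

We split the rows of the $t$-th term into three groups.

*Rows with $d_i\le\theta_tN$.* These vanish by Lemma 4(1).

*Rows with $\theta_tN<d_i\le\theta_{t+1}N$.* Every later cutoff equals $1$ on all edges and the loop at $i$, so $\bar p_i\ge\nu^{t+1}$. By Lemma 4(2), the entries are at most $2\eta S_{ij}$ in absolute value. These row sets are disjoint for different $t$. The sum of these parts over all $t$ is therefore dominated entrywise by $2\eta S$, and has norm at most $2\eta$.

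*Rows with $d_i>\theta_{t+1}N$.* Use $P_{ij}\le\kappa/d_i$, and bound the variance by the second moment. Since $0\le h^t\le1$,

$$\sum_jP_{ij}^2\big(h^t_{ij}-\bar h^t_i\big)^2\le\frac\kappa{d_i}\sum_jP_{ij}(h^t_{ij})^2\le\frac\kappa{d_i^2}\sum_j\Gamma_{ij}h^t_{ij}.$$

By Lemma 4(3) and $\theta_t=\theta_{t+1}^8$, the sum over these rows is at most

$$4\kappa^{3/2}\theta_t^{1/2}\theta_{t+1}^{-2}\le(2\kappa\theta_{t+1})^2.$$

As $\bar p_i\ge\nu^T$, this part of the $t$-th term has Frobenius norm at most $2\eta\nu^{t+1-T}\kappa\theta_{t+1}$. By (7), these norms sum to at most $\eta$.

Altogether, $\|Q-P\|\le3\eta=\epsilon/2$.

**Sampling error.** Let $\Xi_{ij}=\Gamma'_{ij}-\Gamma_{ij}p_{ij}$ and $z_i=d_i\bar p_i$. The matrix $\Xi$ is symmetric with entries bounded by $\kappa$. Its entries above the diagonal are independent and centered. The standard norm bound for such matrices (Vershynin, 2018, Corollary 4.4.8) and Hoeffding's inequality show that, with probability $1-o(1)$,

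$$\|\Xi\|=O(\kappa\sqrt N),\qquad\max_i|d'_i-z_i|=O\big(\kappa\sqrt{N\log N}\big).$$

If $d_i\le\theta_0N=N^{3/4}$, all edges at $i$ are kept, and row $i$ of $P'-Q$ vanishes. In every other row, $z_i\ge N^{3/4}/\log N$ and

$$P'_{ij}-Q_{ij}=\frac{\Xi_{ij}}{d'_i}+\Big(\frac{z_i}{d'_i}-1\Big)Q_{ij}.$$

On these rows, $|z_i/d'_i-1|=O(\kappa N^{-1/4}\log^{3/2}N)=o(1)$. The first term therefore has norm $O(\kappa N^{-1/4}\log N)$.

The restriction of $Q$ to these rows has row sums $1$ and column sums at most $\kappa N^{1/4}\log N$. Its norm is at most the square root of their product. Thus

$$\|P'-Q\|=O\big(\kappa^{3/2}N^{-1/8}\log^2N\big)=O\big(N^{-5/64}\log^2N\big),$$

which is at most $\epsilon/2$ for $N\ge N_0$. The size bound and $\|P-P'\|\le\epsilon$ therefore hold together with probability at least $1/3$. ∎
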